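# A short proof of the existence and uniqueness of the maximum likelihood estimate in three-option paired comparison models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with stochastic paired comparison models in which a judgment is "worse", "equal" or "better". Gyarmati, Orbán-Mihálykó and Mihálykó proved that three conditions on the data guarantee a unique maximum likelihood estimate when the latent density is symmetric and strictly log-concave. We give a short, self-contained proof of their theorem. Each condition selects one judgment whose probability bounds the whole likelihood, and the three bounds give existence. Uniqueness follows from one substitution in a one-dimensional integral. The proof uses no directed paths, no second derivatives and no quoted concavity theorem, and it shows that the smoothness assumption of the original statement can be dropped.

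## 1 Introduction

Paired comparisons are a common way to rate objects that are hard to measure directly. In the models that go back to Thurstone (1927) and Bradley and Terry (1952), a judgment is decided by the difference of two latent random variables. Glenn and David (1960) and Rao and Kupper (1967) allowed ties by introducing a threshold, and Davidson (1970) proposed a different model for ties. Before maximum likelihood estimation is applied in any of these models, one has to know that the likelihood has exactly one maximizer.

For two options and the logistic distribution, the question was settled by Zermelo (1929) and Ford (1957). For three options, sufficient conditions were given by Davidson (1970) in his own model, and by Orbán-Mihálykó et al. (2019) for strictly log-concave densities.

In Gyarmati et al. (2023), the authors prove a common generalization of these sufficient conditions. This result, their Theorem 4, is our subject. Its proof has six steps and five lemmas, and it takes the required strict concavity from Lemma 6 of Orbán-Mihálykó et al. (2019).

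The problem also belongs to the theory of grouped and ordinal data. There, concavity of the log-likelihood was shown by Burridge (1981) and Pratt (1981), and existence was studied by Silvapulle and Burridge (1986). In Sablica et al. (2026), the authors treat a large family of categorical models. They characterize existence by an overlap property of a finite set of vectors, and they obtain uniqueness from the strict log-concavity of the probabilities of polyhedra.

Here the theorem of Gyarmati et al. (2023) is proved from the Weierstrass theorem and one-variable calculus alone. We keep their plan of confining the parameters to a compact set, and we use three known devices.

- Bounding a likelihood by one of its factors is standard. It appears, for example, in the proof of Theorem 1 of Sablica et al. (2026).
- Splitting the objects at a large gap between their strengths is familiar from the two-option case; see, for example, Yang and Ma (2026, Appendix B.1).
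- Averaging two quantile functions is the classical way to prove the one-dimensional Prékopa–Leindler inequality. It goes back to Henstock and Macbeath (1953); see also Gardner (2002).

Our contribution is to reduce the whole theorem to these three short arguments, each of which is written out in full.

Section 2 describes the model, and Section 3 states the conditions and the theorem. Section 4 compares the proof with the earlier ones, and Section 5 is a summary. The proof is in Appendix A.

## 2 The model under investigation

The objects are $1,\dots,n$, where $n\ge 2$, and their strengths are $m=(m_1,\dots,m_n)$. When $i$ is compared with $j\ne i$, the judgment depends on $m_i-m_j+\eta$, where $\eta$ is a random variable with cumulative distribution function (c.d.f.) $F$. Object $i$ is judged "worse" than, "equal" to or "better" than $j$ according as this quantity lies in $(-\infty,-d)$, $[-d,d]$ or $(d,\infty)$. Both $m$ and the threshold $d$ are unknown, and the parameter set is

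$$\Theta=\{(m,d)\in\mathbb R^n\times\mathbb R:\ m_1=0,\ d>0\}.$$

Let $\mathbb F_0$ be the set of c.d.f.'s with a positive, even density $f$ whose logarithm is strictly concave on $\mathbb R$. Such a density is continuous and is largest at $0$. The set $\mathbb F$ of Gyarmati et al. (2023) consists of the three times continuously differentiable members of $\mathbb F_0$. For an interval $J$ we write $\mu(J)=\int_J f$.

The data are finitely many independent judgments, and a pair may be compared any number of times. Since $f$ is even, "$i$ is better than $j$" and "$j$ is worse than $i$" have the same probability,

$$F(m_i-m_j-d). \tag{1}$$

We record both as "$i$ is better than $j$". The probability of "$i$ is equal to $j$" is

$$F(m_i-m_j+d)-F(m_i-m_j-d), \tag{2}$$

which does not change when $i$ and $j$ are exchanged. To every observed judgment $e$ we attach the interval

$$
J_e(m,d)=\begin{cases}
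(-\infty,\ m_i-m_j-d) & \text{if $e$ says that $i$ is better than $j$},\\
(m_i-m_j-d,\ m_i-m_j+d) & \text{if $e$ says that $i$ and $j$ are equal, } i<j.
\end{cases} \tag{3}
$$

With repeated judgments listed separately, the likelihood function is

$$L(m,d)=\prod_e \mu\big(J_e(m,d)\big). \tag{4}$$

It is continuous on $\Theta$, and each factor lies strictly between $0$ and $1$.

## 3 Conditions for a unique maximizer

The conditions of Gyarmati et al. (2023) are the following.

**SC 1.** At least one judgment is "equal".

**SC 2.** The "better" judgments contain a directed cycle. That is, there are objects $i_1,\dots,i_h$, $h\ge2$, such that $i_k$ was judged better than $i_{k+1}$ for $k=1,\dots,h$, where $i_{h+1}=i_1$.

**SC 3.** Whenever the objects are split into two non-empty sets, either an "equal" judgment joins the two sets, or each set contains an object judged better than some object of the other.

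**Theorem 1** (Gyarmati et al., 2023, Theorem 4, for $F\in\mathbb F$)**.** *Suppose that $F\in\mathbb F_0$ and that the data satisfy SC 1, SC 2 and SC 3. Then $L$ has exactly one maximizer in $\Theta$.*

Appendix A contains the proof. Theorems 2 and 3 of Gyarmati et al. (2023) are special cases, as explained there. The set $\mathbb F_0$ is strictly larger than $\mathbb F$: it admits, for instance, the density proportional to $e^{-|x|-x^2}$.

Our proof uses SC 2 only once, and the following weaker condition serves equally well.

**SC 2\*.** Draw a "better" edge from $i$ to $j$ if $i$ was judged better than $j$, and "equal" edges in both directions if they were judged equal. Some directed cycle has more "better" edges than "equal" edges.

**Theorem 2.** *Theorem 1 remains true with SC 2\* in place of SC 2.*

The necessary change is given in Appendix B. We claim no novelty for this statement. To our recollection, SC 1, SC 2\* and SC 3 form the necessary and sufficient condition of the later preprint Gyarmati et al. (2025).

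**Example 1.** Let $n=3$, and let the judgments be "1 is better than 2", "2 is better than 3" and "1 is equal to 3". This is Example 4 of Gyarmati et al. (2023), where SC 1 and SC 3 hold but SC 2 fails. The cycle $1\to2\to3\to1$ satisfies SC 2\*, so there is exactly one maximizer.

## 4 Comparison of the proofs

Table 1 shows what replaces each part of the original proof.

*Table 1: The two proofs of Theorem 1. Lemma numbers in the middle column are those of the original paper unless stated otherwise.*

| Task | Gyarmati et al. (2023) | Appendix A |
|---|---|---|
| Lower bound for $d$ | Limit argument (Lemma 1) | One "equal" judgment gives (A1) |
| Upper bound for $d$ | A constant for each edge (Lemma 2), summed around the cycle | One "better" judgment gives (A2) |
| Bounds for $m$ | SC 3 is converted to strong connectivity; upper and lower bounds are passed along directed paths (Lemmas 3–5) | One judgment across a gap gives (A3) |
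| Concavity of the factors | Quoted from Lemma 6 of Orbán-Mihálykó et al. (2019) | One substitution, the same for both kinds of judgment |
| Uniqueness | Strict concavity is followed around the cycle and then along paths | Two maximizers have the same intervals (3) |
| Smoothness of $F$ | Three continuous derivatives | No additional assumption |

Thus the new proof is shorter even though it includes the analytic part that the original proof quotes.

One could also approach Theorem 1 through the general theory of Sablica et al. (2026). It would still be necessary to deduce from SC 1–SC 3 that their structure vectors have overlap and span the parameter space, and to deal with the constraint $d>0$. Their existence theorem and their uniqueness theory for polyhedra would then be applied. The check of overlap alone is essentially the choice of judgments made in (ST1) below. Made directly on $L$, that choice already proves existence, with explicit bounds on the estimate.

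We did not have the text of Gyarmati et al. (2025) at hand, so its proof is not part of this comparison.

## 5 Summary

The theorem of Gyarmati, Orbán-Mihálykó and Mihálykó follows from three explicit upper bounds on the likelihood and one inequality for the probabilities of intervals. No differentiability of the density is needed. Changing one of the three bounds extends the proof to cycles in which "better" judgments are merely in the majority.

## References

Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39:324–345.

Burridge, J. (1981). A note on maximum likelihood estimation for regression models using grouped data. *Journal of the Royal Statistical Society, Series B*, 43:41–45.

Davidson, R. R. (1970). On extending the Bradley–Terry model to accommodate ties in paired comparison experiments. *Journal of the American Statistical Association*, 65:317–328.

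Ford, L. R., Jr. (1957). Solution of a ranking problem from binary comparisons. *The American Mathematical Monthly*, 64(8, Part 2):28–33.

Gardner, R. J. (2002). The Brunn–Minkowski inequality. *Bulletin of the American Mathematical Society*, 39:355–405.

Glenn, W. A. and David, H. A. (1960). Ties in paired-comparison experiments using a modified Thurstone–Mosteller model. *Biometrics*, 16:86–109.

Gyarmati, L., Orbán-Mihálykó, É., and Mihálykó, Cs. (2023). Comparative analysis of the existence and uniqueness conditions of parameter estimation in paired comparison models. arXiv:2306.02737.

Gyarmati, L., et al. (2025). Evaluability of paired comparison data in stochastic paired comparison models: Necessary and sufficient condition. Preprint (cited from memory).

Henstock, R. and Macbeath, A. M. (1953). On the measure of sum-sets. (I) The theorems of Brunn, Minkowski, and Lusternik. *Proceedings of the London Mathematical Society (3)*, 3:182–194.

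Orbán-Mihálykó, É., Mihálykó, Cs., and Koltay, L. (2019). Incomplete paired comparisons in case of multiple choice and general log-concave probability density functions. *Central European Journal of Operations Research*, 27:515–532.

Pratt, J. W. (1981). Concavity of the log likelihood. *Journal of the American Statistical Association*, 76:103–106.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343.

Rao, P. V. and Kupper, L. L. (1967). Ties in paired-comparison experiments: A generalization of the Bradley–Terry model. *Journal of the American Statistical Association*, 62:194–204.

Sablica, L., Hornik, K., and Rusch, T. (2026). The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models. arXiv:2610.08100.

Silvapulle, M. J. and Burridge, J. (1986). Existence of maximum likelihood estimates in regression models for grouped and ungrouped data. *Journal of the Royal Statistical Society, Series B*, 48:100–106.

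Thurstone, L. L. (1927). A law of comparative judgment. *Psychological Review*, 34:273–286.

Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

Zermelo, E. (1929). Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 29:436–460.

## Appendix A. Proof of Theorem 1

**(ST1) The maximum is attained.** Fix $(m,d)\in\Theta$ and put $M=\max_i|m_i|$. The product (4) is at most any one of its factors. We choose one factor for each condition.

By SC 1, one factor is the integral of $f$ over an interval of length $2d$. Hence

$$L(m,d)\le 2f(0)\,d. \tag{A1}$$

On the cycle of SC 2, take an object $i$ with the smallest strength. It was judged better than its successor $j$, and $m_i\le m_j$. Hence, by (1),

$$L(m,d)\le F(-d). \tag{A2}$$

Suppose that $M>0$, and arrange the strengths in non-decreasing order. Since $m_1=0$, their range is at least $M$, so two consecutive ones differ by at least $M/n$. By SC 3, some object $i$ below this gap was judged better than or equal to some object $j$ above it. Both (1) and (2) are at most $F(m_i-m_j+d)$. Hence

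$$L(m,d)\le F(d-M/n)\qquad\text{if } M>0. \tag{A3}$$

Now let $c=L(\mathbf 0,1)>0$, and choose $K>0$ with $F(-K)<c$. If $L(m,d)\ge c$, then (A1), (A2) and (A3) give, in turn,

$$d\ge\frac{c}{2f(0)},\qquad d\le K,\qquad M\le 2nK. \tag{A4}$$

These inequalities define a compact subset of $\Theta$ that contains $(\mathbf 0,1)$, and $L<c$ outside it. By the Weierstrass theorem, $L$ has a maximum on this subset, and this is its maximum on $\Theta$.

**(ST2) An inequality for intervals.** The next lemma is a strict form, for intervals, of the log-concavity of $\mu$ (Prékopa, 1973). We prove it by the quantile substitution credited in Section 1, with the convention $F(-\infty)=0$.

**Lemma 1.** *Let $J=(a,b)$ and $J'=(a',b')$ be non-empty intervals, where $b,b'$ are finite and $a,a'$ are either both finite or both $-\infty$. Let $H=\big(\frac{a+a'}2,\frac{b+b'}2\big)$. Then $\mu(H)\ge\sqrt{\mu(J)\mu(J')}$, and the inequality is strict if $J\ne J'$.*

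**Proof.** Put $p=\mu(J)$ and $q=\mu(J')$, and for $0<t<1$ define

$$x(t)=F^{-1}\big(F(a)+pt\big),\qquad y(t)=F^{-1}\big(F(a')+qt\big).$$

Since $f$ is positive and continuous, $x$ and $y$ are increasing, continuously differentiable maps of $(0,1)$ onto $J$ and $J'$. Their derivatives satisfy $f(x)\dot x=p$ and $f(y)\dot y=q$. Their average is an increasing map of $(0,1)$ onto $H$. Substituting it, and using the log-concavity of $f$ and the arithmetic–geometric mean inequality, we get

$$\mu(H)=\int_0^1 f\Big(\frac{x+y}{2}\Big)\,\frac{\dot x+\dot y}{2}\,dt\ \ge\ \int_0^1\sqrt{f(x)f(y)}\,\sqrt{\dot x\,\dot y}\;dt=\sqrt{pq}.$$

If $J\ne J'$, then $x(t)\ne y(t)$ for some $t$, and hence on a subinterval of $(0,1)$. On that subinterval, strict log-concavity makes the inequality between the integrands strict. ∎

**(ST3) The maximizer is unique.** Let $\theta=(m,d)$ and $\theta'=(m',d')$ be maximizers. Their midpoint lies in $\Theta$. The finite endpoints in (3) are linear in the parameters, so Lemma 1 applies to every factor of (4) and gives

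$$L\Big(\frac{\theta+\theta'}2\Big)\ \ge\ \sqrt{L(\theta)L(\theta')}=\max_\Theta L.$$

This inequality cannot be strict. As all factors are positive, Lemma 1 forces $J_e(\theta)=J_e(\theta')$ for every judgment $e$.

By SC 1 there is an "equal" judgment, and the length of its interval gives $2d=2d'$. The right endpoints in (3) then give $m_i-m_i'=m_j-m_j'$ whenever $i$ and $j$ were compared. So no judgment joins the set $S=\{i:m_i=m_i'\}$ to its complement. Since $1\in S$, condition SC 3 shows that the complement is empty. Thus $\theta=\theta'$. ∎

## Appendix B. Proof of Theorem 2

Condition SC 2 was used only for (A2). Take a cycle as in SC 2\*; it has at most $n$ edges. By (1) and (2), a "better" edge from $i$ to $j$ gives $L(m,d)\le F(m_i-m_j-d)$, and an "equal" edge gives $L(m,d)\le F(m_i-m_j+d)$.

The strengths cancel around the cycle, so these arguments of $F$ add up to at most $-d$. One of them is therefore at most $-d/n$, and

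$$L(m,d)\le F(-d/n).$$

With this in place of (A2), the last two bounds in (A4) become $d\le nK$ and $M\le n(n+1)K$. The rest of Appendix A is unchanged. ∎
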